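# Sharp rates and constants for temporal-difference learning with constant step-sizes and unbounded features

Claude

*Autonomous unpublished manuscript*

**Abstract** Projected TD(λ) learning with a constant step-size $\gamma$ and unbounded linear features is studied. Tadić (2006) bounded its asymptotic mean-square error by a multiple of $\gamma$, assuming fourth moments and square-integrable solutions of Poisson equations. Here, the worst-case power of $\gamma$ is determined for every moment order $p>2$ and every polynomial order $r>0$ of mixing or recurrence. The power is $\min\{1,r(p-2)/(p+2r)\}$ for general costs. It improves to $\min\{1,\,p/2-1,\,2pr/(\max\{p,4\}+4r)\}$ if the cost-to-go function lies in the span of the features. Above the thresholds at which the power reaches one, the error equals $\sigma^2\gamma+o(\gamma)$ for every compact convex projection set containing the solution. The constant $\sigma^2$ is the second moment of a reflected Ornstein–Uhlenbeck process, and it has a bound that does not involve the projection set.

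**Keywords** Temporal-difference learning · Stochastic approximation · Polynomial ergodicity · Heavy tails · Reflected diffusions

## 1. Introduction

Temporal-difference learning estimates the discounted cost of a Markov chain from a single trajectory. When the step-size $\gamma$ is constant, the iterates keep fluctuating around their target. This paper is concerned with the size of these fluctuations when the features are unbounded and the chain may mix slowly.

Convergence with decreasing step-sizes was established by Tsitsiklis and Van Roy (1997). For constant step-sizes, Tadić (2006, Theorem 1) proved that the asymptotic mean-square error of the projected algorithm is $O(\gamma)$. His constant depends on the initial state and grows with the projection set. He observed that it seems conservative and hard to improve.

Finite-time bounds for bounded features followed (Bhandari, Russo, & Singal, 2018; Srikant & Ying, 2019). Unbounded noise has been treated under strong drift conditions (Durmus et al., 2021; Lauand & Meyn, 2024), and it can make the mean-square error of unprojected stochastic approximation diverge (Borkar et al., 2025). The closest recent bound is due to Haque and Maguluri (2024). They obtain $O(\gamma)$ for projected recursions when the noise and the solutions of its Poisson equations have bounded second moments. Sridhar and Johansen (2025) consider TD(0) with decreasing step-sizes under polynomial mixing, and Chandak et al. (2026) consider stochastic approximation with heavy-tailed or long-range dependent noise.

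For unconstrained recursions, the steady state is described in (Kushner & Huang, 1981; Huo, Chen, & Xie, 2022; Zhang & Xie, 2026). The last of these gives a Gaussian approximation with an optimal Wasserstein rate. Reflected diffusions appear as weak limits of constrained algorithms in (Buche & Kushner, 2002).

In this paper, Tadić's theorem is improved in two ways. First, it is extended to all moment orders $p>2$ and all polynomial orders of recurrence or mixing, and the resulting powers of $\gamma$ are shown to be optimal. The linear bound turns out to hold well beyond the range in which the Poisson equations have square-integrable solutions. Second, the conservative constant is replaced with the exact one, including the case where the solution lies on the boundary of the projection set. To the author's knowledge, neither the optimal trade-off between moments and mixing nor the exact constant under such conditions has appeared before.

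Section 2 contains the assumptions and the three theorems. Pathwise estimates are derived in Section 3, and the first two theorems are proved in Section 4. Section 5 verifies the assumptions in special cases, including Tadić's. Section 6 treats the $M/G/1$ queue and constructs the examples which prove the third theorem.

## 2. Main results

Let $\{X_n\}_{n\ge0}$ be a Markov chain on $R^{d'}$ with kernel $P$. Let $\phi:R^{d'}\to R^d$ and $c:R^{d'}\times R^{d'}\to R$ be Borel functions, and let $Q\subset R^d$ be compact and convex, with Euclidean projection $P_Q$. Fix $\alpha\in(0,1)$ and $\lambda\in[0,1]$, and write $\beta=\alpha\lambda$, $\phi_n=\phi(X_n)$. The algorithm is

$$\theta_{n+1}=P_Q\big(\theta_n+\gamma(A_{n+1}\theta_n+b_{n+1})\big),\qquad e_{n+1}=\beta e_n+\phi_n,\qquad e_0=0,\tag{1}$$

$$A_{n+1}=e_{n+1}(\alpha\phi_{n+1}-\phi_n)^T,\qquad b_{n+1}=e_{n+1}c(X_n,X_{n+1}).$$

The chain is Markov with respect to the filtration $\mathcal F_n$ generated by the initial conditions and $X_0,\dots,X_n$.

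Euclidean and operator norms are denoted by $|\cdot|$, and $L^t$ norms by $\|\cdot\|_t$. The chain is called *Harris ergodic* if $P^n(x,\cdot)$ converges in total variation to its invariant law for every $x$.

Fix $p\in(2,\infty]$ and $r>0$. Expressions at $p=\infty$ are understood as limits. The standing assumption is the following.

**C1.** *The chain has a unique invariant probability measure $\pi$. If $X_0\sim\pi$, then $\phi_0$ and $c(X_0,X_1)$ belong to $L^p$. The matrix $\Phi_*=\pi(\phi\phi^T)$ is positive definite.*

With $\tilde c(x)=\int c(x,x')P(x,dx')$, let

$$A_*=\sum_{k\ge0}\beta^k\pi\big(\phi(\alpha P^{k+1}\phi-P^k\phi)^T\big),\qquad b_*=\sum_{k\ge0}\beta^k\pi(\phi P^k\tilde c).$$

It is well known that $y^TA_*y\le-\kappa_0y^T\Phi_*y$, where $\kappa_0=(1-\alpha)/(1-\beta)$; see (Tadić, 2006, Lemma 2), or take stationary expectations in (11) below. Hence $\mu=\min_{|y|=1}(-y^TA_*y)$ is positive, and $\theta_*=-A_*^{-1}b_*$ is well defined.

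For small $\varepsilon>0$, the map $\theta\mapsto P_Q(\theta+\varepsilon(A_*\theta+b_*))$ is a contraction. Its fixed point $\theta_Q$ is the unique point of $Q$ satisfying

$$h^T(\theta-\theta_Q)\le0\quad\text{for all }\theta\in Q,\qquad\text{where } h=A_*\theta_Q+b_*.\tag{2}$$

If $\theta_*\in Q$, then $\theta_Q=\theta_*$ and $h=0$. Let $\delta=\tilde c+(\alpha P\phi-\phi)^T\theta_Q$ be the Bellman residual at $\theta_Q$.

In addition to C1, either C2–C4 or C5 is assumed.

**C2.** *There are Borel functions $R$ and $u$ such that $R-\beta PR=\delta$ and $u-Pu=\phi R-h$.*

**C3.** *There are a Borel set $S$, a symmetric matrix-valued Borel function $H$, and constants $\kappa,K_0>0$ such that*

$$\phi\phi^T\succeq\kappa 1_S I+PH-H.\tag{3}$$

*The time $\tau=\inf\{n\ge1:X_n\in S\}$ is almost surely finite, and*

$$\sup_{x\in S}\mathcal P_x(\tau>n)\le K_0n^{-1-r},\qquad n\ge1.\tag{4}$$

**C4.** *The sequences $\phi_n$, $c(X_n,X_{n+1})$, $R(X_n)$ are bounded in $L^p$. The sequences $u(X_n)$, $H(X_n)$ are bounded in $L^{p/2}$.*

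**C5.** *The chain is Harris ergodic, and $\int\|P^n(x,\cdot)-\pi\|_{TV}\,\pi(dx)\le K_0n^{-r}$ for $n\ge1$.*

Assumptions C2–C4 refer to a given initial law. The equations in C2 and inequality (3) need only hold almost surely at the points $X_n$.

Assumption C2 concerns the noise at the single point $\theta_Q$. The problem is called *realizable* if $\theta_*\in Q$ and the cost-to-go function $\sum_n\alpha^nP^n\tilde c$ equals $\theta_*^T\phi$ $\pi$-almost everywhere. In that case $\delta=0$ $\pi$-almost everywhere, and one can take $R=0$, $u=0$.

Assumption C3 replaces the Poisson equation for the matrices $A_n$. It requires excitation only during visits to $S$. Assumption C5 is a mixing condition which places no structural restriction on the cost.

Let

$$\mathcal E(\gamma)=\limsup_{n\to\infty}E|\theta_n-\theta_Q|^2,\qquad \eta=\frac{2pr}{\max\{p,4\}+4r},$$

$$a=\min\Big\{1,\ \frac p2-1,\ \eta\Big\},\qquad a'=\min\Big\{1,\ \frac{r(p-2)}{p+2r}\Big\}.$$

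**Theorem 1.** *Let C1 hold. The following bounds are valid for all $\gamma>0$, with $K$ independent of $\gamma$ and $\theta_0$.*

*(i) Under C2–C4, $\mathcal E(\gamma)\le K\gamma^a$. If the chain is Harris ergodic and C2–C4 hold for $X_0\sim\pi$, this bound holds for every initial law, with a common $K$.*

*(ii) Under C5, $\mathcal E(\gamma)\le K\gamma^{a'}$ for every initial law, provided $r(1-4/p)\ne1$. If $r(1-4/p)=1$, then $\mathcal E(\gamma)\le K\gamma\log(2+1/\gamma)$.*

To describe the exact constant, suppose that $\theta_*\in Q$. Let $\bar A_n,\bar b_n$ be formed from the two-sided stationary chain and the trace $\bar e_{n+1}=\sum_{k\ge0}\beta^k\phi_{n-k}$. Set

$$\Gamma=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{k=1}^n(\bar A_k\theta_*+\bar b_k)\Big).$$

Let $T_Q$ be the closure of $\bigcup_{t>0}t(Q-\theta_*)$, and let $\Pi$ be the orthogonal projection onto its linear span. Consider the equation

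$$y(t)=y(0)+\int_0^t\Pi A_*y(t')\,dt'+\Pi w(t)-l(t).\tag{5}$$

Here $y$ is continuous with values in $T_Q$. The function $l$ is continuous, has locally bounded variation, and satisfies $l(0)=0$ and

$$\int_{t_1}^{t_2}(y(t)-v)^Tdl(t)\ge0\qquad\text{for all }v\in T_Q,\ t_1<t_2.\tag{6}$$

If $w$ is a Brownian motion with covariance $\Gamma$, then $y$ is an Ornstein–Uhlenbeck process with normal reflection in $T_Q$.

**Theorem 2.** *Let C1 hold and $\theta_*\in Q$. Suppose that $X_0\sim\pi$ or that the chain is Harris ergodic. Assume one of the following:*

*(i) C2–C4 hold for the initial law $\pi$, with $p\ge4$ and $\eta>1$;*

*(ii) C5 holds, with $r(1-4/p)>1$.*

*Then $\Gamma$ exists, the reflected process has a unique invariant law $\nu$ with a finite second moment $\sigma^2=\int|y|^2\nu(dy)$, and*

$$\lim_{\gamma\to0}\limsup_{n\to\infty}W_2\big(\operatorname{Law}(\gamma^{-1/2}(\theta_n-\theta_*)),\nu\big)=0,\tag{7}$$

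*where $W_2$ is the quadratic Wasserstein distance. In particular, $\mathcal E(\gamma)=\sigma^2\gamma+o(\gamma)$. Moreover,*

$$-2\int y^TA_*y\,\nu(dy)=\operatorname{tr}(\Pi\Gamma),\qquad \sigma^2\le\frac{\operatorname{tr}\Gamma}{2\mu}.\tag{8}$$

*If $\theta_*$ is an interior point of $Q$, then $\nu=N(0,\Sigma)$, where $A_*\Sigma+\Sigma A_*^T+\Gamma=0$.*

**Theorem 3.** *Let $\alpha,\lambda,p,r$ be arbitrary. There is a realizable problem satisfying C1–C4 for which*

$$\limsup_{\gamma\to0}\gamma^{-a}\log^2(1/\gamma)\,\mathcal E(\gamma)>0.$$

*There is also a problem satisfying C1 and C5 for which this holds with $a'$ in place of $a$. In both problems, the chain is Harris ergodic and $\theta_*$ is an interior point of $Q$. Thus neither exponent in Theorem 1 can be increased.*

Tadić's assumptions imply C1–C4 with $p=4$, $S=R^{d'}$ and every $r$ (Lemma 9). Theorem 1 therefore contains his linear bound, without the requirement $\theta_*\in Q$. For a stationary or Harris ergodic chain, Theorem 2 gives the exact constant under his assumptions. The bound in (8) involves neither $Q$ nor the initial state.

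Together with Lemma 10, the theorems give the following trade-off.

| Class of problems | Optimal exponent | The error is $O(\gamma)$ when |
|---|---|---|
| Realizable, with a small set satisfying (4) | $a$ | $p\ge4$ and $r\ge p/(2p-4)$ |
| Arbitrary costs, under C5 | $a'$ | $p>4$ and $r>p/(p-4)$ |

The second threshold is the one in the central limit theorem for mixing sequences in $L^{p/2}$ (Ibragimov, 1962). The first decreases from $1$ to $1/2$ as $p$ increases from $4$ to $\infty$, so it allows non-summable correlations. That realizability can reduce the role of mixing is known for regression (Bresler et al., 2020; Ziemann & Tu, 2022).

## 3. Preliminary results

From now on, $\gamma\le1$. For larger $\gamma$, Theorem 1 follows from the boundedness of $Q$. Write $s=p/2$ and

$$\vartheta_n=\theta_n-\theta_Q,\qquad \xi_n=A_n\theta_Q+b_n-h.$$

Two settings are treated together.

- *Setting I.* C1–C4 hold. Put $\psi=0$ and $\Psi=0$.
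- *Setting II.* C1 and C5 hold, and $X_0\sim\pi$. Put $R=\sum_k\beta^kP^k\delta$, $u=0$, $H=0$, $S=R^{d'}$ and $\kappa=\lambda_{\min}(\Phi_*)$. Put $\psi=\phi R-h$ and $\Psi=\phi\phi^T-\Phi_*$. These two functions belong to $L^s(\pi)$ and have mean zero.

In both settings,

$$R-\beta PR=\delta,\qquad \phi R-h=u-Pu+\psi,\qquad \phi\phi^T\succeq\kappa1_SI+PH-H+\Psi.\tag{9}$$

A *stationary start* means that $X_0\sim\pi$, while $\theta_0$ and $e_0$ are arbitrary $\mathcal F_0$-measurable variables with $e_0$ bounded. They may depend on $\gamma$.

*Outline of the results of Section 3.* Lemma 1 removes the initial law of a Harris ergodic chain. Lemma 2 decomposes the update, and Lemma 3 turns this decomposition into a pathwise energy inequality. Lemma 4 controls the growth of the error between visits to $S$. The use of Poisson equations follows (Benveniste, Métivier, & Priouret, 1990; Tadić, 2006). Pathwise potential arguments for temporal-difference updates go back to Schapire and Warmuth (1996).

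**Lemma 1.** *Let the chain be Harris ergodic. For every initial law and all $\gamma,\varepsilon>0$, there are an integer $m$ and a stationary start whose sequence of iterates is within total variation distance $\varepsilon$ of $\{\theta_{m+n}\}_{n\ge0}$.*

*Proof:* For large $m$, couple $X_m$ with a variable of law $\pi$ so that they differ with probability at most $\varepsilon/2$. Replace $e_m$ by zero on the event that its norm exceeds a large constant, chosen so that this event has probability at most $\varepsilon/2$. Keep $\theta_m$, and restart from the modified triple. Since $(X_n,e_n,\theta_n)$ is a Markov chain, the assertion follows. □

Define

$$U_n=\beta e_nR(X_n)+u(X_n),\qquad \Lambda_n=\alpha e_n\phi_n^T-\tfrac12(\alpha-\beta)e_ne_n^T,$$

$$B_n=\kappa_0H(X_n)-\Lambda_n,\qquad M_{n+1}=\kappa_0\big(H(X_{n+1})-PH(X_n)\big).$$

**Lemma 2.** *There are martingale differences $m_n$ such that, for all $y\in R^d$,*

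$$\begin{aligned}\xi_{n+1}&=m_{n+1}+U_n-U_{n+1}+\psi(X_n),\\ y^TA_{n+1}y&\le-\kappa_0\kappa1_S(X_n)|y|^2+y^T\big(B_n-B_{n+1}+M_{n+1}-\kappa_0\Psi(X_n)\big)y.\end{aligned}\tag{10}$$

*Proof:* The trace $e_{n+1}$ is $\mathcal F_n$-measurable. By (9),

$$\begin{aligned}E(\xi_{n+1}|\mathcal F_n)&=e_{n+1}\delta(X_n)-h\\&=\beta e_nR(X_n)-\beta e_{n+1}PR(X_n)+\phi_nR(X_n)-h\\&=U_n-E(U_{n+1}|\mathcal F_n)+\psi(X_n).\end{aligned}$$

This proves the first relation. For the second, put $t=y^Te_n$ and $v=y^T\phi_n$, so that $y^Te_{n+1}=\beta t+v$. Expanding both sides verifies the identity

$$y^TA_{n+1}y=y^T(\Lambda_{n+1}-\Lambda_n)y-\kappa_0v^2-\frac{(\alpha-\beta)(1+\beta)}{2(1-\beta)}\big(v-(1-\beta)t\big)^2.\tag{11}$$

The last term is nonpositive. Discard it, and apply the last relation in (9) to $v^2$. □

Set

$$G_n=1+|A_n|+|\xi_n|+|U_n|+|m_n|+|B_n|+|M_n|,\qquad \omega_n=\min\{\gamma G_n,\gamma^2G_n^2\}.$$

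By the Minkowski and Hölder inequalities, $e_n$ is bounded in $L^p$ and $G_n$ is bounded in $L^s$. Below, $K$ denotes a constant which may change from line to line. It depends only on the problem data and on $\limsup_n\|G_n\|_s$. In particular,

$$\limsup_nE\omega_n\le K\gamma^{s\wedge2}.\tag{12}$$

For a stationary start, extend the chain to negative times, and use a bar for quantities computed with $\bar e_n$. Since $e_n-\bar e_n=\beta^n(e_0-\bar e_0)$, the differences $A_n-\bar A_n$, $\xi_n-\bar\xi_n$ and $G_n-\bar G_n$ tend to zero geometrically in $L^s$. Hence *the constants $K$ are the same for all stationary starts*.

For $\ell\ge0$, let $z(\vartheta)=(1-\ell/|\vartheta|)_+\vartheta$, with $z(0)=0$. This is the difference between $\vartheta$ and its projection on the ball of radius $\ell$. Consequently, $z$ is 1-Lipschitz, and $|z|^2$ is convex with gradient $2z$. Put

$$z_n=z(\vartheta_n),\qquad J_n=1\{\max(|\vartheta_{n-1}|,|\vartheta_n|)>\ell\},\qquad V_n=|z_n|^2+2\gamma z_n^T(U_n+B_n\vartheta_n),$$

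$$N_{n+1}=2z_n^T(m_{n+1}+M_{n+1}\vartheta_n),\qquad \chi_n=2z_n^T\big(\psi(X_n)-\kappa_0\Psi(X_n)\vartheta_n\big).$$

**Lemma 3.** *Almost surely, for all $n\ge1$ and $\ell\ge0$,*

$$V_{n+1}\le V_n-2\kappa_0\kappa\gamma1_S(X_n)|z_n|^2+\gamma N_{n+1}+\gamma\chi_n+K\omega_{n+1}J_{n+1},\tag{13}$$

$$\big|V_n-|z_n|^2\big|\le\tfrac12|z_n|^2+K\omega_n.\tag{14}$$

*Proof:* Let $\Delta=\gamma(A_{n+1}\vartheta_n+\xi_{n+1}+h)$. Since $Q$ is bounded and $P_Q$ is nonexpansive,

$$|\Delta|\le K\gamma G_{n+1},\qquad|\vartheta_{n+1}-\vartheta_n|\le K\min\{1,\gamma G_{n+1}\}.$$

The projection inequality at $\theta_Q\in Q$ gives $\vartheta_{n+1}^T(\vartheta_n+\Delta-\vartheta_{n+1})\ge0$. As $z_{n+1}$ is a nonnegative multiple of $\vartheta_{n+1}$, convexity yields

$$|z_{n+1}|^2-|z_n|^2\le2z_{n+1}^T(\vartheta_{n+1}-\vartheta_n)\le2z_{n+1}^T\Delta\le2z_n^T\Delta+K\omega_{n+1}J_{n+1}.$$

Similarly, $z_n$ is a nonnegative multiple of $\vartheta_n$. Thus $z_n^Th\le0$ by (2), and (10) applies to $z_n^TA_{n+1}\vartheta_n$. Using also $z_n^T\vartheta_n\ge|z_n|^2$, one obtains (13) with

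$$|z_{n+1}|^2+2\gamma z_n^T(U_{n+1}+B_{n+1}\vartheta_n)$$

on the left-hand side. This differs from $V_{n+1}$ by at most $K\gamma G_{n+1}|\vartheta_{n+1}-\vartheta_n|J_{n+1}\le K\omega_{n+1}J_{n+1}$, which proves (13).

The left-hand side of (14) is at most $K\gamma G_n|z_n|$. This is bounded both by $K\gamma G_n$ and by $\frac12|z_n|^2+K\gamma^2G_n^2$. □

For $1\le j\le n$, let $\Omega_{j,n}$ be the event that $X_j\in S$ and $X_k\notin S$ for $j<k\le n$.

**Lemma 4.** *In Setting I,*

$$\limsup_n\sum_{j=1}^nE\big[1_{\Omega_{j,n}}(|\vartheta_n|-|\vartheta_j|)_+^2\big]\le K\big(\gamma^\eta+\gamma^{s\wedge2}\log(2/\gamma)\big).$$

*Proof:* Fix $n$. If $X_j\in S$, let $\tau_j$ be the minimum of $n$ and the time of the first visit to $S$ after $j$. Otherwise, let $\tau_j=j$. The intervals $(j,\tau_j]$ are disjoint, and $\tau_j=n$ on $\Omega_{j,n}$. Write $D_j=(|\vartheta_{\tau_j}|-|\vartheta_j|)_+$.

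Apply Lemma 3 with the $\mathcal F_j$-measurable level $\ell=|\vartheta_j|$. Then $V_j=0$ and $|z_{\tau_j}|=D_j$. Since $\chi_k=0$, for $k\ge j$ one has

$$|z_k|^2\le2\gamma\sum_{j<i\le k}N_i+K\sum_{j<i\le k}\omega_i.\tag{15}$$

The $N_i$ are martingale differences satisfying $|N_i|\le K|z_{i-1}|G_i$. Optional stopping gives

$$ED_j^2\le KE\sum_{j<i\le\tau_j}\omega_i.\tag{16}$$

Next, let $1\le q<\infty$ with $2q\le s$. Put $z^*=\max_{j\le k\le\tau_j}|z_k|$ and $Z=\gamma^2\sum_{j<i\le\tau_j}G_i^2$. By (15) and the Burkholder–Davis–Gundy inequality,

$$E(z^*)^{2q}\le KE[(z^*)^qZ^{q/2}]+KEZ^q\le\tfrac12E(z^*)^{2q}+KEZ^q.$$

Since $z^*$ is bounded,

$$ED_j^{2q}\le K\gamma^{2q}E\Big(\sum_{j<i\le\tau_j}G_i^2\Big)^q.\tag{17}$$

The term $j=n$ in the lemma is zero. Divide the remaining indices into the groups $T\le n-j<2T$, where $T=1,2,4,\dots$. Let $Y_T$ be the contribution of one group; all sums over $j$ below are restricted to it. By (4),

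$$\sum_j\mathcal P(\Omega_{j,n})\le K_0T^{-r}.\tag{18}$$

Hence $Y_T\le KT^{-r}$ for all $n$. For fixed $T$ and all large $n$, a second bound is obtained as follows.

If $s\le2$, then (12), (16) and the disjointness of the intervals give $Y_T\le KT\gamma^s$.

If $s>2$, Hölder's inequality and (18) give

$$Y_T\le K\Big(\sum_jED_j^{2q}\Big)^{1/q}T^{-r(1-1/q)}.$$

For $s<\infty$, take $q=s/2$. By (17) and disjointness,

$$\sum_jED_j^{2q}\le K\gamma^{2q}T^{q-1}\sum_{n-2T<i\le n}EG_i^s\le K\gamma^{2q}T^q.$$

For $s=\infty$, take $q=r+2$. Then (4) gives $E(\tau_j-j)^q\le KT$, so that $\sum_jED_j^{2q}\le K\gamma^{2q}T^2$.

With $\zeta=1+2r/(s\vee2)$, the three cases combine into

$$\limsup_nY_T\le KT^{-r}\min\{1,\gamma^{s\wedge2}T^\zeta\}.$$

Let $T_*=\gamma^{-(s\wedge2)/\zeta}$, and note that $T_*^{-r}=\gamma^\eta$. The terms with $T>T_*$ sum to at most $K\gamma^\eta$. The remaining terms sum to at most $K\gamma^\eta$ if $\zeta>r$, and to at most $K\gamma^{s\wedge2}\log(2/\gamma)$ otherwise. The bound $Y_T\le KT^{-r}$ justifies taking the upper limit inside the sum. □

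## 4. Mean-square error analysis

Let $\varrho=\gamma^\eta+\gamma^{s\wedge2}\log(2/\gamma)$ in Setting I, and $\varrho=\gamma^{s\wedge2}$ in Setting II.

*Outline of the results of Section 4.* Lemmas 5 and 6 bound the part of the error lying outside the ball of radius $\ell$. The choice $\ell=0$ gives Theorem 1. Large multiples of $\sqrt\gamma$ give uniform integrability of the rescaled squared error. Lemmas 7 and 8 identify the limit on finite time intervals, and contraction of that limit completes the proof of Theorem 2.

**Lemma 5.** *In both settings, for every deterministic $\ell\ge0$,*

$$\limsup_nE|z_n|^2\le K(\varepsilon+\varrho),\qquad\text{where}\quad\varepsilon=\limsup_n\big(\gamma^{-1}E[\omega_{n+1}J_{n+1}]+|E\chi_n|\big).$$

*Proof:* Write $v_n=E|z_n|^2$, $c_n=E[1_S(X_n)|z_n|^2]$ and $v=\limsup_nv_n$. By (12) and (14), for large $n$,

$$v_n/2-K\varrho\le EV_n\le3v_n/2+K\varrho.$$

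Fix an integer $m\ge1$. Taking expectations in (13) and summing gives

$$\limsup_n\frac1m\sum_{i=n}^{n+m-1}c_i\le\frac{K(v+\varrho)}{\gamma m}+K\varepsilon,\tag{19}$$

$$v_{n+m}\le3v_i+K\varrho+K\gamma m\varepsilon+o(1),\qquad n\le i<n+m,\tag{20}$$

where $o(1)$ refers to $n\to\infty$.

Let $t_k=\sup_{x\in S}\mathcal P_x(\tau>k)$, so that $\sum_kt_k\le K$. Decompose according to the last visit to $S$, and use $|z_n|\le|z_j|+(|\vartheta_n|-|\vartheta_j|)_+$. The Markov property, Lemma 4 and $\mathcal P(\tau>n)\to0$ give

$$v_n\le2\sum_{k=0}^{n-1}t_kc_{n-k}+K\varrho+o(1).\tag{21}$$

In Setting II, (21) is immediate because $v_n=c_n$.

Average (20) over $i$, substitute (21), and apply (19) for each $k$. This is legitimate because $c_n$ is bounded and $t_k$ is summable. The result is

$$v\le\frac{K(v+\varrho)}{\gamma m}+K\varrho+K(1+\gamma m)\varepsilon,$$

with $K$ independent of $m$. Take $m=\lceil2K/\gamma\rceil$. □

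**Lemma 6.** *In Setting II,*

$$\limsup_n|E\chi_n|\le\begin{cases}K\gamma^{a'},&r(1-2/s)<1,\\K\gamma\log(2/\gamma),&r(1-2/s)=1,\\K\gamma\limsup_n\|G_nJ_n\|_s,&r(1-2/s)>1.\end{cases}$$

*Proof:* The operator $P^k-\pi$ has norm at most $2$ on every $L^t(\pi)$. By C5, its norm from $L^\infty(\pi)$ to $L^1(\pi)$ is at most $K(k+1)^{-r}$. Riesz–Thorin interpolation gives, for centered $g$,

$$\|P^kg\|_t\le K(k+1)^{-r(1/t-1/s)}\|g\|_s,\qquad1\le t\le s.\tag{22}$$

The variable $\chi_n$ is a finite sum of terms $F_ng(X_n)$. Here $g$ is an entry of $\psi$ or $\Psi$, while $F_n$ is a function of $\vartheta_n$ satisfying $|F_n|\le K$ and $|F_n-F_{n-1}|\le K\gamma G_nJ_n$. For fixed $m$ and $n>m$, (22) gives

$$|E[F_{n-m}g(X_n)]|\le Km^{-r(1-1/s)}.\tag{23}$$

If $s\le2$, Hölder's inequality and $\min\{1,t\}\le t^{s-1}$ yield

$$\limsup_n|E[(F_n-F_{n-m})g(X_n)]|\le K\limsup_n\Big\|\gamma\sum_{n-m<i\le n}G_i\Big\|_s^{s-1}\le K(\gamma m)^{s-1}.$$

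If $s>2$, write

$$E[(F_n-F_{n-m})g(X_n)]=\sum_{k=0}^{m-1}E\big[(F_{n-k}-F_{n-k-1})P^kg(X_{n-k})\big].$$

By (22) with $1/t=1-1/s$, the upper limit of its absolute value is at most

$$K\gamma\limsup_n\|G_nJ_n\|_s\sum_{k=1}^mk^{-r(1-2/s)}.$$

Add these estimates to (23). In the third case of the lemma, let $m\to\infty$. In the other two, take $m=\lceil\gamma^{-1/(1+r/s)}\rceil$, and note that $a'=r(1-1/s)/(1+r/s)$. □

**Proof of Theorem 1:** Take $\ell=0$ in Lemma 5. In Setting I, $\chi_n=0$, so (12) gives

$$\mathcal E(\gamma)\le K\big(\gamma^{(s\wedge2)-1}+\gamma^\eta\big)\le K\gamma^a.$$

In Setting II, use Lemma 6 and the inequality $(s\wedge2)-1\ge a'$. Both bounds are uniform over stationary starts. Since $Q$ is bounded, Lemma 1 extends them to all initial laws of a Harris ergodic chain. □

In the rest of this section, the assumptions of Theorem 2 are in force. For $\theta\in Q$, one has $P_Q(\theta+v)=P_Q(\theta+\Pi v)$. The recursion can therefore be restricted to the affine hull of $Q$, with $A_n,\xi_n$ replaced by $\Pi A_n,\Pi\xi_n$. Accordingly, when dealing with (5), it is assumed without loss of generality that $Q$ has nonempty interior and $\Pi=I$.

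**Lemma 7.** *The limit $\Gamma$ exists. As $\gamma\to0$, the process $\sqrt\gamma\sum_{1\le k\le t/\gamma}\bar\xi_k$ converges weakly to a Brownian motion with covariance $\Gamma$.*

*Proof:* For a stationary sequence $v=\{v_k\}$, define the seminorm

$$[v]=\limsup_nn^{-1/2}\Big\|\max_{j\le n}\Big|\sum_{k=1}^jv_k\Big|\Big\|_2.$$

It vanishes on the successive differences of a stationary $L^2$ sequence. For martingale differences, it lies between $\|v_1\|_2$ and $2\|v_1\|_2$.

The stationary chain is ergodic, since $\pi$ is unique. By the functional central limit theorem for stationary ergodic martingale differences, it suffices to find such a square-integrable sequence $m$ with $[\bar\xi-m]=0$. In Setting I, Lemma 2 provides it.

In Setting II, (9) remains true with $u=\sum_{k<j}P^k\psi$ and with $P^j\psi$ in place of $\psi$. Lemma 2 then gives stationary martingale differences $m^{(j)}$ with $[\bar\xi-m^{(j)}]=[P^j\psi(X_\cdot)]$. The maximal inequality of Dedecker and Rio (2000, Proposition 1) implies that, for centered scalar $g\in L^2(\pi)$,

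$$[g(X_\cdot)]^2\le K\sum_{k\ge0}\|gP^kg\|_1.$$

Together with (22), this gives

$$[\bar\xi-m^{(j)}]^2\le K\sum_{k\ge j}(k+1)^{-r(1-2/s)}\to0.$$

Thus $m^{(j)}$ is Cauchy in $L^2$, and its limit has the required property. □

By approximation with step functions, (6) remains valid for continuous $T_Q$-valued functions $v$. Hence two solutions of (5) with the same $w$ satisfy

$$|y(t)-y'(t)|\le e^{-\mu t}|y(0)-y'(0)|.\tag{24}$$

The next lemma is deterministic. Its bound on the reflection term adapts an argument of Tanaka (1979).

**Lemma 8.** *Let $\gamma_i\downarrow0$ and $Q_i=\gamma_i^{-1/2}(Q-\theta_*)$. Let $y_0^i\in Q_i$ converge to $y(0)$, let $w_0^i=0$, and let*

$$y_{k+1}^i=P_{Q_i}(y_k^i+\gamma_iA_{k+1}^iy_k^i+w_{k+1}^i-w_k^i).$$

*Suppose that, with $k=\lfloor t/\gamma_i\rfloor$ and uniformly for $t\in[0,t_0]$,*

$$w_k^i\to w(t),\qquad\gamma_i\sum_{j\le k}A_j^i\to tA_*,\qquad\gamma_i\sum_{j\le k}|A_j^i|\to c_0t,$$

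*where $w$ is continuous and $c_0<\infty$. Then $y_k^i$ converges uniformly to the solution of (5).*

*Proof:* Suppress the index $i$. Constants in this proof may depend on the given sequences, but not on $i$. Let $l_{k+1}$ be the vector subtracted by the projection, so that $l_{k+1}^T(y_{k+1}-v)\ge0$ for $v\in Q_i$. For fixed $j$ and $v\in Q_i$, the vectors $x_k=y_k-v-(w_k-w_j)$ satisfy

$$|x_{k+1}|^2+2l_{k+1}^Tx_{k+1}\le|x_k+\gamma A_{k+1}y_k|^2.\tag{25}$$

The sets $Q_i$ increase, so they contain a common ball with some center $v$ and radius $2\rho$. For large $i$, the time interval can be divided into a bounded number of pieces on which $w_k$ oscillates by at most $\rho$. On a piece starting at $j$, one has $l_{k+1}^Tx_{k+1}\ge\rho|l_{k+1}|$. Hence $|x_{k+1}|\le|x_k|+\gamma|A_{k+1}||y_k|$. Gronwall's inequality, applied piece by piece, gives $\max_k|y_k|\le K$. Summing (25) then gives $\sum_k|l_k|\le K$.

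Now take any $j<k$ and $v=y_j$. Summing (25) gives

$$|x_k|^2\le K\gamma\sum_{j<m\le k}|A_m|+K\max_{j<m\le k}|w_m-w_j|.$$

The interpolated sequences are therefore asymptotically equicontinuous. Every subsequence has a further subsequence converging uniformly to a continuous $T_Q$-valued function $y$.

Approximating $y$ by step functions shows that $\gamma\sum A_{k+1}y_k$ converges uniformly to $\int A_*y\,dt$. The partial sums of $l_k$ then converge uniformly, and their total variations are bounded. The projection inequalities pass to the limit and give (6) for $v\in\bigcup_iQ_i$, hence for $v\in T_Q$. Thus $y$ solves (5). By (24), the limit is unique. □

**Proof of Theorem 2:** Stochastic differential equations with Lipschitz coefficients and normal reflection in a convex domain have unique strong solutions (Tanaka, 1979, Theorem 4.1). Thus (5) defines a Markov process. Since $T_Q$ is a cone, the choices $v=0$ and $v=2y$ in (6) show that $y^Tdl=0$. Itô's formula gives

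$$\frac d{dt}E|y(t)|^2=2E[y(t)^TA_*y(t)]+\operatorname{tr}(\Pi\Gamma).$$

The transition semigroup therefore preserves laws with a finite second moment, and by (24) it is a contraction in $W_2$. This proves the existence and uniqueness of $\nu$, as well as (8). For an interior point $\theta_*$, there is no reflection, and $\nu$ is the stated Gaussian law.

By Lemma 1, it suffices to prove (7) uniformly over stationary starts. In case (ii), $p$ may be assumed finite, since the inequality $r(1-4/p)>1$ is strict.

Take $\ell=L\sqrt\gamma$. Theorem 1 gives $\limsup_n\mathcal P(J_n=1)\le K/L^2$. Let $q=2$ in case (i) and $q=s$ in case (ii). Recall that $G_n-\bar G_n\to0$ in $L^q$, and that $\bar G_n$ has a fixed law with a finite $q$-th moment. Consequently, $\limsup_n\|G_nJ_n\|_q\to0$ as $L\to\infty$, uniformly in $\gamma$ and in the start. Since $\varrho=o(\gamma)$, Lemmas 5 and 6 imply

$$\lim_{L\to\infty}\limsup_{\gamma\to0}\ \sup_{\text{starts}}\ \limsup_nE\big(\gamma^{-1/2}|\vartheta_n|-L\big)_+^2=0.\tag{26}$$

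Suppose that the uniform version of (7) fails. Then there are $\varepsilon>0$, step-sizes $\gamma_i\downarrow0$ and stationary starts for which the distance in (7) exceeds $\varepsilon$ at arbitrarily large times. Fix $t_0>0$ and put $k_i=\lfloor t_0/\gamma_i\rfloor$. Choose $n_i$ so that $n_i+k_i$ is such a time, and set $y_k^i=\gamma_i^{-1/2}\vartheta_{n_i+k}$. If $n_i$ is large enough, then:

- $E|y_0^i|^2\le K$, by Theorem 1;
- the variables $|y_{k_i}^i|^2$ are uniformly integrable, by (26);
- $\sum_{k>n_i}E(|A_k-\bar A_k|+|\xi_k-\bar\xi_k|)\to0$.

The sequence $y^i$ obeys the recursion of Lemma 8, with $A_k^i=A_{n_i+k}$ and $w_k^i=\sqrt{\gamma_i}\sum_{j=1}^k\xi_{n_i+j}$. By Lemma 7, the ergodic theorem and tightness of $y_0^i$, the hypotheses of Lemma 8 hold jointly in distribution along a subsequence. By Skorokhod's representation theorem, they may be assumed to hold almost surely. Thus $y_{k_i}^i\to y(t_0)$, and uniform integrability gives convergence in $W_2$.

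Compare $y$ with the solution $y'$ which starts from zero and has the same Brownian input. Estimate (24) is pathwise, so no independence between $y(0)$ and $w$ is needed. It gives $\|y(t_0)-y'(t_0)\|_2\le Ke^{-\mu t_0}$. It also gives $W_2(\operatorname{Law}(y'(t_0)),\nu)\le\sigma e^{-\mu t_0}$. Hence $\varepsilon\le(K+\sigma)e^{-\mu t_0}$, with $K$ independent of $t_0$. This is impossible for large $t_0$. □

## 5. Special cases

The first case is the one considered by Tadić (2006). His assumptions A1 and A4 require a unique invariant law and $\Phi_*\succ0$. Assumptions A2 and A3 require functions $f,g\ge1$ such that $\pi(f^4+g^2)<\infty$ and, for all $x$ and $n$,

$$|\phi|\le f,\qquad\int|c(x,x')|^4P(x,dx')\le f^4(x),\qquad P^nf^4\le Kf^4,\qquad P^ng^2\le Kg^2,$$

$$\sum_{m\ge0}|P^mF-\pi(F)|\le g\quad\text{for }F=\phi P^n\phi^T\text{ and }F=\phi P^n\tilde c.\tag{27}$$

**Lemma 9.** *Assumptions A1–A4 imply C1–C4 with $p=4$ and every $r$, both for $X_0\sim\pi$ and for every deterministic $X_0$.*

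*Proof:* By Jensen's inequality, $P^nf\le Kf$. Thus $R=\sum_k\beta^kP^k\delta$ satisfies $|R|\le Kf$ and $R-\beta PR=\delta$. Moreover, $\pi(\phi R)=h$. By (27), the series

$$u=\sum_{m\ge0}\big(P^m(\phi R)-h\big),\qquad H=-\sum_{m\ge0}\big(P^m(\phi\phi^T)-\Phi_*\big)$$

converge absolutely and are dominated by $Kg$. They satisfy $u-Pu=\phi R-h$ and $PH-H=\phi\phi^T-\Phi_*$. Take $S=R^{d'}$ and $\kappa=\lambda_{\min}(\Phi_*)$, so that $\tau=1$. The moment conditions follow from those on $f$ and $g$. □

**Corollary 1.** *Under A1–A4, $\mathcal E(\gamma)=O(\gamma)$ for every initial state and every compact convex $Q$. If $\theta_*\in Q$ and the chain is stationary or Harris ergodic, then (7) and (8) hold.*

The second case requires no Poisson equation. Recall that $S$ is *small* if $P^m(x,\cdot)\ge\varepsilon\upsilon$ for all $x\in S$, for some $m\ge1$, $\varepsilon>0$ and probability measure $\upsilon$.

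**Lemma 10.** *Let C1 hold for a realizable problem with a Harris ergodic chain. Suppose that a small set $S$ with $\pi(S)>0$ satisfies (4). Then C2–C4 hold for $X_0\sim\pi$, with $R=0$, $u=0$ and bounded $H$.*

*Proof:* The Bellman equation gives $\delta=0$ almost everywhere, and ergodicity gives $\tau<\infty$. It remains to verify (3).

Choose $L$ so that $F=\phi\phi^T1\{|\phi|\le L\}$ satisfies $\pi(F)\succ0$. Since $\upsilon P^kF\to\pi(F)$, the minorization gives $P^jF\succeq\kappa1_SI$ for some $j$ and $\kappa>0$. With $H=-\sum_{k<j}P^kF$, one has

$$\phi\phi^T\succeq F=P^jF+PH-H\succeq\kappa1_SI+PH-H.\qquad\square$$

**Corollary 2.** *Under the conditions of Lemma 10, $\mathcal E(\gamma)\le K\gamma^a$ for every initial law. If $p\ge4$ and $r>p/(2p-4)$, then (7) and (8) hold.*

For countable chains, one return-time estimate verifies both (4) and C5. A countable state space is identified with a subset of $R$, and all other points are sent to a fixed state in one step.

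**Lemma 11.** *Let an irreducible aperiodic countable chain satisfy (4) with $S=\{o\}$. Then C5 holds.*

*Proof:* The chain is positive recurrent, hence Harris ergodic. For an aperiodic renewal law with tail $O(n^{-1-r})$, the renewal sequence differs from its limit by $O(n^{-r})$; this is contained in the scalar case of (Gouëzel, 2004, Theorem 1.1). Thus $|P^n(o,o)-\pi(o)|=O(n^{-r})$. Decomposition at the last visit to $o$ gives

$$\|P^n(o,\cdot)-\pi\|_{TV}\le\sum_{k\le n/2}|P^{n-k}(o,o)-\pi(o)|\,\mathcal P_o(\tau>k)+\sum_{k>n/2}\mathcal P_o(\tau>k)=O(n^{-r}).$$

Also, $\mathcal P_\pi(\tau>n)=\pi(o)\sum_{k\ge n}\mathcal P_o(\tau>k)=O(n^{-r})$. Conditioning on whether $o$ is reached by time $n/2$ proves C5. □

## 6. Examples

### 6.1. $M/G/1$ queue

Let $X_n$ be the number of customers left by the $n$-th departure from an $M/G/1$ queue with traffic intensity below one. Suppose that the service time has a finite moment of order $1+r$. The number of arrivals during a service then has a finite moment of the same order.

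The return time to zero is the first passage time below zero of a random walk with negative drift. Such a passage time has a finite moment of order $1+r$ whenever the positive part of the increment does (Gut, 2009, Theorem 3.3.1). Hence (4) holds with $S=\{0\}$, and Lemmas 10 and 11 give the following.

**Corollary 3.** *Let C1 hold for this queue. Then Theorem 1(ii) applies, and $\mathcal E(\gamma)\le K\gamma^a$ in the realizable case. In particular, if $\phi$ and $c$ are bounded, a service-time moment of any order above $2$ implies $\mathcal E(\gamma)=O(\gamma)$. If the problem is also realizable, a moment of order $3/2$ suffices.*

The queueing example of Tadić (2006) allows polynomial features but assumes an exponential service-time moment. Even for bounded features, (27) can require a third moment. Indeed, suppose that one feature is the indicator of the empty queue. Since $P^m(x,0)=0$ for $m<x$, (27) forces $g(x)\ge x\pi(0)$. By the Pollaczek–Khinchine formula, $\pi(g^2)<\infty$ then requires a finite third moment of the service time.

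### 6.2. Chains attaining the exponents

The chains below use pairs of features which cancel the eligibility trace. In the realizable example, each new feature is also orthogonal to the noise accumulated so far, so the update cannot reduce that noise.

**Proof of Theorem 3:** If the exponent in question equals one, let $X_n$ be independent uniform signs, $\phi=1$, $c(x,x')=x'$ and $Q=[-1,1]$. This problem is realizable and satisfies C1–C5 for all $p,r$. Since $\Gamma=(1-\beta)^{-2}$, Theorem 2 gives $\sigma^2>0$. Assume from now on that the exponent is below one.

*Construction.* Let $Q$ be the unit disc in $R^2$. The chain starts at a state $o$ with $\phi(o)=0$. For $k\ge1$, let

$$T_k=2^k,\qquad q_k=\tfrac12k^{-2}T_k^{-1-r},\qquad L_k=(T_k^{1+r}/m_k)^{1/p}.$$

Here $m_k=T_k$, except in the realizable example with $p<4$, where $m_k=2$.

From $o$, the chain starts an excursion of type $k$ with probability $q_k$. With the remaining probability, which is at least $1/2$, it stays at $o$. An excursion of type $k$ consists of $m_k$ *pulses*, followed by $T_k$ idle states with zero features, followed by a return to $o$.

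Pulse $i$, where $0\le i<m_k$, consists of two states with features $L_kv_i$ and $-\beta L_kv_i$, where $|v_i|=1$. The transition between these two states costs $L_k\varepsilon_i$, with $\varepsilon_i=\pm1$. All other costs are zero. A state records the type, the position in the excursion, and the signs drawn so far. The two examples differ as follows.

- *Realizable example.* Each $\varepsilon_i$ is a fresh uniform sign, drawn during the transition which carries its cost. The vector $v_i$ is chosen by a fixed rule to be orthogonal to $x_i=\sum_{j<i}\varepsilon_jv_j$. Thus $|x_i|^2=i$. Here $\tilde c=0$, so the cost-to-go function and $\theta_*$ are zero.
- *General example.* One uniform sign $\varepsilon$ is drawn for the whole excursion. All $v_i$ equal the first coordinate vector for odd $k$, and the second for even $k$. By sign symmetry, $b_*=0$ and $\theta_*=0$.

Both chains are countable, irreducible and aperiodic. An excursion of type $k$ lasts at most $3T_k+1$ steps, so (4) holds with $S=\{o\}$. For finite $p$, one has $\sum_kq_km_kL_k^p<\infty$, while $L_k=1$ for $p=\infty$. The features span $R^2$. Therefore C1 holds, and Lemmas 10 and 11 give the other required assumptions. The inequality $P^n(o,x)\le\pi(x)/\pi(o)$ transfers the moment bounds to the initial state $o$.

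*Effect of one excursion.* The trace used in the update equals $L_kv_i$ at the first state of a pulse, and it is zero at all other states. Hence the only updates are

$$\theta\mapsto P_Q\big(\theta+\gamma L_k^2v_i(\varepsilon_i-\rho\,v_i^T\theta)\big),\qquad\rho=1+\alpha\beta\in[1,2).\tag{28}$$

Choose $\gamma=\gamma_k$, where $\gamma_k=(2L_k^2\sqrt{m_k})^{-1}$ in the realizable example and $\gamma_k=(2L_k^2m_k)^{-1}$ in the general one. Suppose that an excursion of type $k$ starts with $|\theta|<1/16$. The matrices $I-\gamma\rho L_k^2v_iv_i^T$ are nonexpansive. Without projection, the iterate after $i$ pulses is therefore the sum of a vector of norm below $1/16$ and

$$\frac{x_i}{2\sqrt{m_k}}\qquad\text{or}\qquad\frac{\varepsilon v_0}{\rho}\Big(1-\Big(1-\frac\rho{2m_k}\Big)^i\Big),$$

respectively. Both displayed vectors have norm at most $1/2$, so the projection is indeed inactive. At $i=m_k$, both have norm at least $(1-e^{-1})/2>5/16$. Thus $|\theta|>1/4$ when the idle phase begins.

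*Duration of the error.* The iterate does not move during the $T_k$ idle steps. By (28), $|\theta_{n+1}-\theta_n|\le3\gamma|\phi_n|^2$ at all times $n\ge1$, and $\sup_nE_o|\phi_n|^2<\infty$. Markov's inequality therefore gives a constant $c_1>0$, independent of $k$, with the following property. Conditionally on the past, with probability at least $1/2$, the iterate stays within distance $1/8$ of its position at the beginning of the idle phase for

$$N=T_k+\lfloor c_1/\gamma_k\rfloor$$

steps.

Let $\bar P=\limsup_n\mathcal P(|\theta_n|\ge1/16)$. Fix a large $n$, and consider the $N$ indices $j$ with $n-N<j+2m_k+1\le n$. For each of them, take the event that:

- $X_j=o$ and $|\theta_j|<1/16$;
- an excursion of type $k$ follows;
- $|\theta_i|\ge1/16$ for $j+2m_k+1\le i\le n$.

These events are disjoint, because a later visit to $o$ occurs after the pulses have ended. Each implies $|\theta_n|\ge1/16$, and each has probability at least

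$$\tfrac12q_k\big(\mathcal P(X_j=o)-\mathcal P(|\theta_j|\ge1/16)\big).$$

Consequently, $\bar P\ge\frac12Nq_k(\pi(o)-\bar P)$. For some $c_2>0$ independent of $k$, it follows that

$$\mathcal E(\gamma_k)\ge\bar P/256\ge c_2\min\{1,\ q_k(T_k+\gamma_k^{-1})\}.\tag{29}$$

*The exponents.* In every case, $k\asymp\log(1/\gamma_k)$.

In the realizable example with $p\ge4$, one has $\gamma_k\asymp T_k^{-1/2-2r/p}$. Hence $q_kT_k\asymp k^{-2}\gamma_k^\eta$.

In the realizable example with $p<4$, one has $\gamma_k\asymp T_k^{-2(1+r)/p}$. Hence $q_kT_k\asymp k^{-2}\gamma_k^\eta$ and $q_k/\gamma_k\asymp k^{-2}\gamma_k^{p/2-1}$.

In the general example, $\gamma_k\asymp T_k^{-1-2r/p}$. Hence $q_k/\gamma_k\asymp k^{-2}\gamma_k^{r(p-2)/(p+2r)}$.

Substitution into (29) completes the proof. □

**Remark.** The strict inequality $\eta>1$ in Theorem 2 cannot in general be relaxed. For $p=\infty$ and $r=1/2$, omit the factor $k^{-2}$ from $q_k$ in the realizable example. The assumptions still hold, and Theorem 1 gives $\mathcal E(\gamma)=O(\gamma)$. However, $\bar P$ is now at least a constant multiple of $\gamma_k$. The rescaled squared errors are therefore not uniformly integrable, and (7) fails.

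## 7. Conclusion

The optimal power of the step-size in the asymptotic mean-square error of projected TD(λ) has been determined for all moment orders above two and all polynomial orders of recurrence or mixing. Realizable and general problems have different powers. Above the respective thresholds, the exact leading constant has been identified for every compact convex set containing the solution. For stationary or Harris ergodic chains, this includes the assumptions of (Tadić, 2006).

Three points are not settled here. The lower bounds determine the exponents but not the logarithmic factors. No rate is given for the convergence in (7). Finally, when $\theta_*\notin Q$, the error is bounded but its leading constant is not identified.
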